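\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{indentfirst}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{coll}{Corollary}
\theoremstyle{remark}
\newtheorem{Rm}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lh}{\mathcal{L}^h}

\begin{document}
\title{A short proof of near optimality of the extremal shift rule in Markov games of interacting particles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a zero-sum continuous-time Markov game for $1/h$ interacting particles of finitely many types. The rates are continuous and uniformly Lipschitz in the state, the terminal payoff is Lipschitz, and the Isaacs condition holds. Averboukh proved that the Krasovskii--Subbotin extremal shift rule of the limiting differential game guarantees the value of that game up to $O(\sqrt h)$ as the time step tends to zero. We give a short proof of his theorem. It rests on one differential inequality for the mean square distance to the guide, and it yields an explicit discretization error that does not depend on~$h$.

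\vspace{3pt}\noindent\textbf{Keywords:} Markov games, interacting particles, extremal shift, control with guide, duality gap.
\end{abstract}

\section{Introduction}

This paper concerns the use of strategies from a differential game in a zero-sum continuous-time Markov game. Markov games go back to Zachrisson \cite{Zach}. When the chain describes a large population of particles, it is close to a deterministic system \cite{EK}, \cite{DN}. Kolokoltsov \cite{Kol} showed that optimal nonanticipative strategies of the limiting game are near optimal for the population.

A player who observes only the state can use a control with guide, introduced by Krasovskii and Subbotin \cite{KS}. The player runs a model of the system, called the guide, and at discrete times chooses the control that pushes the system towards it most strongly. This choice is called extremal shift. Stochastic guides for deterministic systems were studied by Krasovskii and Kotelnikova \cite{KK}. Averboukh \cite{Av14} used a deterministic guide for the particle system and proved that the resulting strategy is near optimal.

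The proof in \cite{Av14} expands the transition probabilities over a short step and represents the controls of the opponent and of the guide by measures. It then estimates each term of the squared distance after one step and iterates. The closest later work is \cite{Av16}, which extends the bound on the expected payoff to generators of L\'evy--Khintchine type. There the transition probabilities are replaced by the action of the generator on quadratic functions. That proof still needs second-moment estimates for the increments (Lemmas 2 and 3), the term-by-term analysis of one step (Lemma 4), and the iteration.

We prove the theorem of \cite{Av14} without these steps. We differentiate the mean square distance between the chain and the guide. The controls enter the derivative only through the duality gap of the pair chosen at the last correction. This gap is zero at the time of correction and is Lipschitz in the positions. It stays small because the chain, like the guide, has bounded speed in the mean: it makes jumps of size $O(h)$ at rate $O(1/h)$. This last fact is a feature of the particle system, and we do not treat the general generators of \cite{Av16}.

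The tools are known. A differential inequality for the squared distance underlies the deterministic estimate \cite[Lemma 2.3.1]{KS}. Quadratic test functions are used in \cite{Av16}, and Dynkin's formula with Gronwall's inequality is the usual route to fluid limits \cite{DN}. The passage from the distance to the payoff follows \cite{Av14}. Our contribution is the shorter argument through the gap and the first moment of the increments, together with the explicit bound that it gives. No result of \cite{Av14} or \cite{Av16} is used.

Sections \ref{sect_prel} and \ref{sect_cgs} recall the game and the strategy and state the theorem. Section \ref{sect_prop} records two consequences of Dynkin's formula. Section \ref{sect_key} bounds the distance to the guide. Section \ref{sect_proof} deduces the theorem and ends with two remarks, which the proof does not need.

\section{Preliminaries}\label{sect_prel}

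The setting is that of \cite{Av14}. Let $e^1,\ldots,e^d$ be the coordinate row vectors of $\mathbb{R}^d$, and let $\Sigma_d$ be their convex hull. The norm is Euclidean, so $\|x-w\|\leq\sqrt2$ for $x,w\in\Sigma_d$. Fix $T>0$ and compact control sets $U$ and $V$.

For $(t,x,u,v)\in[0,T]\times\Sigma_d\times U\times V$, let $Q(t,x,u,v)$ be a $d\times d$ Kolmogorov matrix: its off-diagonal entries are nonnegative and its rows sum to zero. Put
\begin{equation}\label{drift}
f(t,x,u,v)=xQ(t,x,u,v)=\sum_{i\neq j}x_iQ_{ij}(t,x,u,v)(e^j-e^i).
\end{equation}
Throughout, $Q$ is continuous, it is Lipschitz in $x$ uniformly in $(t,u,v)$, and the Isaacs condition holds: for all $t$, $x$ and $z\in\mathbb{R}^d$,
\begin{equation}\label{isaacs}
\min_{u\in U}\max_{v\in V}\langle z,f(t,x,u,v)\rangle=\max_{v\in V}\min_{u\in U}\langle z,f(t,x,u,v)\rangle=:H(t,x,z).
\end{equation}
Let $K>0$ be a bound for all $|Q_{ii}|$. Then
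\begin{equation}\label{bounds}
\sum_{i\neq j}x_iQ_{ij}\leq K,\qquad \|f\|\leq M:=\sqrt2K.
\end{equation}
Let $L$ be a Lipschitz constant of $f$ in $x$. Let $\gamma$ be a nondecreasing modulus of continuity of $f$ in $t$, uniform in $(x,u,v)$, so that $\gamma(\delta)\to0$ as $\delta\downarrow0$.

The state of a system of $1/h$ particles is the vector of proportions of the $d$ types. It lies in the finite set $\Sigma_d^h=\Sigma_d\cap h\mathbb{Z}^d$ and evolves with the generator
\begin{equation}\label{generator}
\Lh_t[u,v]g(x)=\frac1h\sum_{i\neq j}x_iQ_{ij}(t,x,u,v)\bigl[g(x+he^j-he^i)-g(x)\bigr],
\end{equation}
where terms with $x_i=0$ are omitted. A pair of progressively measurable controls $u(\cdot)$, $v(\cdot)$ on $[s,T]$ is admissible if, for every $y\in\Sigma_d^h$, it determines a unique adapted c\`adl\`ag process $X$ in $\Sigma_d^h$ that starts from $y$ at time $s$ and satisfies Dynkin's formula
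$$
\E g(X(t))=g(y)+\int_s^t\E\,\Lh_\tau[u(\tau),v(\tau)]g(X(\tau))\,d\tau
$$
for all functions $g$. The set $\mathcal{V}^h[s]$ consists of the processes $v(\cdot)$ that form an admissible pair with every deterministic measurable $u(\cdot)$. The set $\mathcal{U}^h[s]$ is defined symmetrically. The first player chooses $u$ to minimize $\E\sigma(X(T))$, and the second chooses $v$ to maximize it.

The limiting differential game has the dynamics $\dot x=f(t,x,u,v)$ and the payoff $\sigma(x(T))$. Its value ${\rm Val}$ is the minimax solution \cite{Sub} of
\begin{equation}\label{HJ}
\partial_t\varphi+H(t,x,\nabla\varphi)=0,\qquad\varphi(T,\cdot)=\sigma.
\end{equation}

\section{Control with guide strategies}\label{sect_cgs}

As in \cite{Av14}, supersolutions of (\ref{HJ}) are understood through their stability property. A function $\varphi$ is a \emph{supersolution} if $\varphi(T,\cdot)\geq\sigma$ and, for all $0\leq t_*<t_+\leq T$, $w_*\in\Sigma_d$ and $v_*\in V$, there is an absolutely continuous curve $\zeta:[t_*,t_+]\to\Sigma_d$ with $\zeta(t_*)=w_*$ and
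\begin{equation}\label{stable}
\dot\zeta(t)\in{\rm co}\{f(t,\zeta(t),u,v_*):u\in U\}\ \text{ a.e.},\qquad\varphi(t_+,\zeta(t_+))\leq\varphi(t_*,w_*).
\end{equation}
The function ${\rm Val}$ is an example.

Fix a supersolution $\varphi$, an initial position $(s,y)\in[0,T]\times\Sigma_d^h$, and a partition $\Delta=\{s=t_0<\dots<t_m=T\}$ of mesh $d(\Delta)$. The \emph{extremal shift strategy} $\hat{\mathfrak u}$ builds a guide $W$ alongside the state $X$. Write $x_k=X(t_k)$, $w_k=W(t_k)$ and $z_k=x_k-w_k$.
\begin{itemize}
\item[(u1)] The guide starts at $w_0=y$.
\item[(u2)] At time $t_k$ the player selects $u_k\in U$ and $v_k\in V$ that attain the outer minimum and the outer maximum in (\ref{isaacs}) at $(t_k,x_k,z_k)$. Thus
\begin{equation}\label{saddle}
\max_{v\in V}\langle z_k,f(t_k,x_k,u_k,v)\rangle=\min_{u\in U}\langle z_k,f(t_k,x_k,u,v_k)\rangle.
\end{equation}
\item[(u3)] Until time $t_{k+1}$ the player applies $u_k$, and $W$ follows a curve (\ref{stable}) with $(t_*,t_+,w_*,v_*)=(t_k,t_{k+1},w_k,v_k)$.
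\end{itemize}
All selections are made by arbitrary fixed rules. Hence $u_k$, $v_k$ and the restriction of $W$ to $[t_k,t_{k+1}]$ are functions of the \emph{history} $(x_0,\ldots,x_k)$. There are finitely many histories, so no question of measurability arises.

Let the second player use $v(\cdot)\in\mathcal{V}^h[s]$. The motion $X$, denoted by $\mathcal{X}_1^h[\cdot,s,y,\hat{\mathfrak u},\Delta,v]$ in \cite{Av14}, is defined step by step. Given the history, it is the chain started from $(t_k,x_k)$ under the controls $u_k$ and $v(\cdot)$. Let $\E_k$ denote expectation given a fixed history $(x_0,\ldots,x_k)$ of positive probability. Then, for $t\in[t_k,t_{k+1}]$,
\begin{equation}\label{dynkin}
\E_kg(X(t))=g(x_k)+\int_{t_k}^t\E_k\,\Lh_\tau[u_k,v(\tau)]g(X(\tau))\,d\tau.
\end{equation}
We use no other property of the motion.

Define
$$
D=2KTe^{2LT},\qquad \kappa(\delta)=8K(2K+L)\delta+4\sqrt2\,\gamma(\delta),\qquad\varepsilon(\delta)=Te^{2LT}\kappa(\delta).
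$$
These quantities do not depend on $\varphi$, $\sigma$ or $h$, and $\varepsilon(\delta)\to0$ as $\delta\downarrow0$. We write $a_+=\max\{a,0\}$.

\begin{Th}\label{th_main}
Under the assumptions of Section \ref{sect_prel}, let $\sigma$ be Lipschitz with constant $R>0$, let $\varphi$ be a supersolution of (\ref{HJ}), and let the first player use $\hat{\mathfrak u}$. Then, whenever $d(\Delta)\leq\delta$ and $v\in\mathcal{V}^h[s]$,
\begin{equation}\label{main}
\E\Bigl[\bigl(\sigma(X(T))-\varphi(s,y)\bigr)_+^2\Bigr]\leq R^2\bigl(Dh+\varepsilon(\delta)\bigr).
\end{equation}
Consequently, with suprema taken over $d(\Delta)\leq\delta$ and $v\in\mathcal{V}^h[s]$,
\begin{itemize}
\item[\rm(i)] $\displaystyle\lim_{\delta\downarrow0}\,\sup\,\E\sigma(X(T))\leq\varphi(s,y)+R\sqrt{Dh}$;
\item[\rm(ii)] $\displaystyle\lim_{\delta\downarrow0}\,\sup\,P\Bigl(\sigma(X(T))\geq\varphi(s,y)+R\sqrt[3]{Dh}\Bigr)\leq\sqrt[3]{Dh}$.
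\end{itemize}
\end{Th}

Statements (i) and (ii) are Theorem 1 of \cite{Av14}. The condition $R>0$ is implicit there, since (ii) fails for $R=0$ when $\varphi$ and $\sigma$ equal the same constant. The proof is completed in Section \ref{sect_proof}.

The second player is treated by exchanging roles. A function $\omega$ is a \emph{subsolution} if $-\omega$ is a supersolution for the game in which $v$ minimizes and $u$ maximizes the payoff $-\sigma$. Let $\hat{\mathfrak v}$ be the strategy (u1)--(u3) for that game and the function $-\omega$.

\begin{coll}\label{coll_second}
Let $Q$ and $\sigma$ be as in Theorem \ref{th_main}, let $\omega$ be a subsolution, and let the second player use $\hat{\mathfrak v}$. Then, with the infimum and supremum taken over $d(\Delta)\leq\delta$ and $u\in\mathcal{U}^h[s]$,
\begin{itemize}
\item[\rm(i)] $\displaystyle\lim_{\delta\downarrow0}\,\inf\,\E\sigma(X(T))\geq\omega(s,y)-R\sqrt{Dh}$;
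\item[\rm(ii)] $\displaystyle\lim_{\delta\downarrow0}\,\sup\,P\Bigl(\sigma(X(T))\leq\omega(s,y)-R\sqrt[3]{Dh}\Bigr)\leq\sqrt[3]{Dh}$.
\end{itemize}
\end{coll}

\section{Properties of the generator}\label{sect_prop}

Fix $k$ and a history $(x_0,\ldots,x_k)$. On $[t_k,t_{k+1}]$ the guide is then a nonrandom curve, and $\|\dot W\|\leq M$ by (\ref{bounds}) and (\ref{stable}). Put $Z=X-W$ and $F(t)=f(t,X(t),u_k,v(t))$.

\begin{Lm}\label{lm_gen}
On $[t_k,t_{k+1}]$ we have $\E_k\|X(t)-x_k\|\leq M(t-t_k)$. Moreover, the function $t\mapsto\E_k\|Z(t)\|^2$ is Lipschitz there, and almost everywhere
\begin{equation}\label{derivative}
\frac{d}{dt}\E_k\|Z\|^2\leq2\,\E_k\langle Z,F-\dot W\rangle+2Kh.
\end{equation}
\end{Lm}

\begin{proof}
Jumps have length $\sqrt2h$ and total rate at most $K/h$. Hence $\Lh g\leq M$ for $g(x)=\|x-x_k\|$, and (\ref{dynkin}) gives the first claim.

By (\ref{drift}) and (\ref{generator}), the generator maps $x$ to $f$, coordinate by coordinate, and maps $\|x\|^2$ to $2\langle x,f\rangle+2h\sum_{i\neq j}x_iQ_{ij}$. So by (\ref{dynkin}) and (\ref{bounds}) the functions $\E_kX$ and $\E_k\|X\|^2$ are Lipschitz, with
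$$
\frac{d}{dt}\E_kX=\E_kF,\qquad\frac{d}{dt}\E_k\|X\|^2\leq2\,\E_k\langle X,F\rangle+2Kh.
$$
Now differentiate $\E_k\|Z\|^2=\E_k\|X\|^2-2\langle\E_kX,W\rangle+\|W\|^2$.
\end{proof}

\section{Key estimate}\label{sect_key}

\begin{Lm}\label{lm_key}
If $d(\Delta)\leq\delta$, then $\E\|X(T)-W(T)\|^2\leq Dh+\varepsilon(\delta)$.
\end{Lm}

\begin{proof}
Keep $k$ and the history fixed, and let $t\in[t_k,t_{k+1}]$. Consider the duality gap of the pair $(u_k,v_k)$,
$$
G(t,x,z)=\max_{u\in U,\,v\in V}\langle z,f(t,x,u_k,v)-f(t,x,u,v_k)\rangle.
$$
For almost every $t$, the velocity $\dot W$ is a convex combination of vectors $f(t,W,u,v_k)$. Each of them is within $L\|Z\|$ of $f(t,X,u,v_k)$. Therefore
\begin{equation}\label{gap}
\langle Z,F-\dot W\rangle\leq L\|Z\|^2+G(t,X,Z).
\end{equation}

Rule (\ref{saddle}) says that $G(t_k,x_k,z_k)=0$. Replace first $Z$ by $z_k$, using $\|f\|\leq M$, and then $(t,X)$ by $(t_k,x_k)$, using $\|z_k\|\leq\sqrt2$. This gives
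$$
G(t,X,Z)\leq2M\|Z-z_k\|+2\sqrt2\bigl(L\|X-x_k\|+\gamma(\delta)\bigr).
$$
We have $\E_k\|X-x_k\|\leq M\delta$ by Lemma \ref{lm_gen}, and $\|W-w_k\|\leq M\delta$. Hence
\begin{equation}\label{gap_small}
\E_kG(t,X,Z)\leq4M^2\delta+2\sqrt2\bigl(LM\delta+\gamma(\delta)\bigr)=\kappa(\delta)/2.
\end{equation}

Insert (\ref{gap}) and (\ref{gap_small}) into (\ref{derivative}) and average over the finitely many histories. The function $\rho(t)=\E\|Z(t)\|^2$ is Lipschitz on each closed step and satisfies
\begin{equation}\label{ode}
\dot\rho\leq2L\rho+2Kh+\kappa(\delta)\quad\text{a.e. on }[s,T].
\end{equation}
Since $\rho(s)=0$, Gronwall's inequality gives $\rho(T)\leq Te^{2LT}(2Kh+\kappa(\delta))$.
\end{proof}

\section{Near optimal strategies}\label{sect_proof}

\begin{proof}[Proof of Theorem \ref{th_main}]
By (\ref{stable}), $\varphi(t_k,w_k)$ does not increase with $k$. So $\sigma(W(T))\leq\varphi(T,w_m)\leq\varphi(s,y)$, and
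$$
\sigma(X(T))-\varphi(s,y)\leq R\|X(T)-W(T)\|.
$$
Lemma \ref{lm_key} now gives (\ref{main}). By Jensen's inequality, the expectation in (i) is at most $\varphi(s,y)+R\sqrt{Dh+\varepsilon(\delta)}$. By Markov's inequality, the probability in (ii) is at most $(Dh+\varepsilon(\delta))/(Dh)^{2/3}$. Both bounds are uniform in $\Delta$ and $v$, and it remains to let $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coll_second}]
Condition (\ref{isaacs}) at $-z$ is the Isaacs condition at $z$ for the game with the roles exchanged. Apply Theorem \ref{th_main} to that game, with $-\sigma$ and $-\omega$.
\end{proof}

\begin{Rm}
The theorem in \cite{Av14} does not specify $D$. Its proof, in the arXiv version, arrives at $2d^2KT$, because the Gronwall factor is omitted in the iteration. The following example shows that exponential growth in $T$ cannot be avoided.

Take $d=2$, no controls, $Q_{12}=x_2^2$, $Q_{21}=x_1^2$ and $\sigma(x)=|x_1-\frac12|$, so that we may take $K=R=1$. Let $1/h$ be even, $s=0$ and $y=(\frac12,\frac12)$. Then ${\rm Val}(0,y)=0$. At $y$ the drift of $x_1$ vanishes and has derivative $\frac12$, and the total jump rate is $\frac1{4h}$. By Kurtz's central limit theorem \cite[Chapter 11, Theorem 2.3]{EK}, $h^{-1/2}(X_1(T)-\frac12)$ converges in law to a centred normal variable with variance $\frac14\int_0^Te^t\,dt$. By Fatou's lemma, any $D$ for which (i) holds for all $h$ is at least $(e^T-1)/(2\pi)$.
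\end{Rm}

\begin{Rm}
The same proof covers a feedback strategy. Assume in addition that $\varphi$ is lower semicontinuous, and fix $(s,y)$. For $t\in[s,T]$ the set $S(t)=\{w\in\Sigma_d:\varphi(t,w)\leq\varphi(s,y)\}$ is compact, and it is nonempty by (\ref{stable}). At each time $t_k$, $0\leq k\leq m$, reset $w_k$ to a point of $S(t_k)$ nearest to $x_k$. Then $u_k$ is a function of $(t_k,x_k)$ alone, and this function depends on neither $h$ nor $\Delta$.

Inequality (\ref{ode}) still holds on each step. By (\ref{stable}), the guide is in $S(t_k)$ just before the reset, so the reset cannot increase $\rho$. Also $w_0=y$ and $\sigma(w_m)\leq\varphi(s,y)$. Hence all the bounds of Theorem \ref{th_main} remain true.

For $\varphi={\rm Val}$ this is the classical strategy extremal to a stable bridge, which is optimal in the differential game started at $(s,y)$ \cite{KS}. The conclusion of \cite{Av14} asks whether an optimal feedback of the differential game can be near optimal in the Markov game. The answer is therefore yes for each fixed initial position. We make no claim about a single feedback for all initial positions.
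\end{Rm}

\section{Conclusion}

Near optimality of the extremal shift in the particle game follows from inequality (\ref{ode}). Its three terms account for the Lipschitz dependence on the state, the variance of the jumps, and the growth of the duality gap between corrections. The last term does not depend on the number of particles. In particular, if $Q$ is also uniformly Lipschitz in $t$, then time steps of order $h$ already give an error of order $\sqrt h$.

\end{document}
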